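# ShotDP: Dimension-Free Differentially Private Training of Noisy Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum machine learning (QML) runs on noisy devices, which raises the hope that noise lowers the cost of privacy. Existing analyses treat it as a partial substitute for artificial noise, and their error bounds grow with the number $K$ of parameters. In this work, we show that local gate noise removes the dependence on $K$ altogether. Suppose each trainable rotation is depolarized at rate $p$, let $\alpha$ be the target gradient norm, and put $\kappa=1/(p\alpha^2)$. We prove that $\Theta(\kappa^{3/2}/\varepsilon)$ records are sufficient, and for large $K$ necessary, for $\varepsilon$-differentially private training. Noiseless circuits require $\Omega(K/\varepsilon)$ records. Under approximate privacy, a single-shot parameter-shift method with no clipping and no additive noise needs only $O(\kappa^{5/4}\sqrt{\ln(1/\delta)}/\varepsilon)$ records. We also give a dimension-free bound on the excess cost. The upper bounds share one principle: near a random initialization, the cost of a noisy circuit has a small expected Laplacian.

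## 1 Introduction

Variational quantum models are trained by repeatedly measuring a parameterized circuit on data. When the data are sensitive, training should satisfy differential privacy (DP). The usual method, DP-SGD (Abadi et al., 2016), perturbs every coordinate of the gradient, so its worst-case guarantees require more records as the model grows.

Ngo et al. (2026) proposed using two features of quantum hardware to lower this cost. Parameter-shift gradients have norm $O(\sqrt K)$, so clipping is unnecessary. Measurements are random, and depolarizing noise keeps their variance away from zero. Their error bound nevertheless grows with $K$. Sedrakyan et al. (2026) later argued that native noise is not a satisfactory replacement for calibrated noise. Both works model hardware noise by a global depolarizing channel. They leave open whether quantum noise can change how much data private training fundamentally requires.

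In this work, we show that noise acting on individual gates changes this amount by an unbounded factor. The table gives the number of records needed to reach gradient norm $\alpha$, in the worst case over circuits and datasets. The lower bounds in the last three rows are for large $K$.

| Device | Privacy | Necessary | Sufficient |
|---|---|---|---|
| Noiseless, fixed small $\alpha$ | pure or approximate | $K/\varepsilon$ | $K/\varepsilon$ |
| Gate noise $p$ | pure | $\kappa^{3/2}/\varepsilon$ | $\kappa^{3/2}/\varepsilon$ |
| Gate noise $p$ | approximate | $\kappa/\varepsilon$ | $\kappa^{5/4}\sqrt{\ln(1/\delta)}/\varepsilon$ |
| Fluctuating angle noise | approximate | $\kappa/\varepsilon$ | $\kappa\sqrt{\ln(1/\delta)}/\varepsilon$ |

The last two upper bounds are attained by ShotDP, a plain stochastic gradient method whose total shot count is linear in $K$. We assume nothing about convexity, depth, entanglement or the number of qubits.

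A small sensitivity does not by itself explain these rates. For general losses with constant Lipschitz and smoothness parameters, private stationary points require $\tilde\Omega(\sqrt K)$ records (Arora et al., 2023). Our upper bounds also use random initialization, through a flatness lemma. Our tight lower bound makes a circuit emulate a landscape on a sphere whose only near-stationary regions are two narrow caps.

## 2 Backgrounds

This section fixes the circuit model and the training goals. Standard tools and related works appear in Appendices A and C.

### 2.1 Noisy Variational Quantum Machine Learning

**Circuits.** The parameter $\theta$ lies in the torus $\mathbb T^K=(\mathbb R/2\pi\mathbb Z)^K$. Each coordinate drives one gate $e^{-i\theta_k\sigma_k/2}$, where $\sigma_k$ is a single-qubit Pauli operator. That qubit then passes through the depolarizing channel
$$\mathcal D_p(\rho)=(1-p)\rho+\frac p4\sum_{\sigma\in\{I,X,Y,Z\}}\sigma\rho\sigma .$$
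Unless stated otherwise, $0<p\le1/2$. Arbitrary channels independent of $\theta$ may act between these gates. This allows entangling gates, further noise, resets and data re-uploading.

**Costs.** A record $z$ determines the input state, the intermediate channels, and an observable $O_z$ with $\|O_z\|\le1$. Let $\ell_z(\theta)$ be the expectation of $O_z$ at the output. A *shot* measures $\{(I\pm O_z)/2\}$ and returns $\pm1$ with mean $\ell_z(\theta)$. Different shots are independent. The cost of a dataset $S=(z_1,\dots,z_n)$ is $L_S=\frac1n\sum_j\ell_{z_j}$.

**Parameter-Shift Rule.** In each coordinate, $\ell_z$ has the form $a+b\cos\theta_k+c\sin\theta_k$. Since $|\ell_z|\le1$,
$$|\partial_k\ell_z|\le1,\qquad|\partial_k^2\ell_z|\le1,\qquad \ell_z(\theta+se_k)-\ell_z(\theta-se_k)=2\sin(s)\,\partial_k\ell_z(\theta).\tag{1}$$

### 2.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for every event $E$ whenever $S,S'$ differ by replacing one record. It is $\varepsilon$-DP, or *pure*, if $\delta=0$. Throughout, $\varepsilon,\alpha\in(0,1]$ and $\kappa=1/(p\alpha^2)$.

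A mechanism is **$\alpha$-stationary** if its output satisfies $\mathbb E\|\nabla L_S(\hat\theta)\|^2\le\alpha^2$ for every $S$ of size $n$. The norm is the full Euclidean norm on $\mathbb R^K$.

We also compare with the best model within distance $R$ of a uniformly random initialization:
$$\mathrm{OPT}_R(S)=\mathbb E_{\theta_0}\min_{\|v\|\le R}L_S(\theta_0+v).$$
For example, non-private gradient flow stays within this distance up to time $R^2/2$. Both goals concern the cost on the given noisy device.

**Notation.** Let $P_sf(\theta)=\mathbb Ef(\theta+\sqrt sZ)$ with $Z\sim\mathcal N(0,I_K)$. Then $\partial_sP_sf=\frac12\Delta P_sf$, where $\Delta$ is the Laplacian. For a probability measure $\mu$ on $\mathbb T^K$, $P_s\mu$ is its Gaussian convolution and $H(\mu)$ is its relative entropy with respect to the uniform measure. The letters $c,C$ denote positive universal constants.

## 3 Dimension-Free Private Training (ShotDP)

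We first present ShotDP with its privacy and utility guarantees, and then treat pure privacy and excess cost. All proofs are in Appendix B.

### 3.1 Proposed Algorithm

Gate noise replaces the sensitivity $\sqrt K$ by $1/\sqrt p$. This observation follows known smoothing arguments, credited in Appendix C.

**Lemma 1 (Sensitivity under Gate Noise).** *For every record, $\ell_z=P_pf_z$ for a smooth function with $|f_z|\le1$. Consequently $\|\nabla\ell_z\|\le p^{-1/2}$ and $\|\nabla^2\ell_z\|_{\rm op}\le1/p$.*

Algorithm 1 spends one shot on each coordinate. The sampled record and the sign of the shift are kept secret. The law of the resulting bit therefore depends on the data only through one partial derivative.

> **Algorithm 1: ShotDP**
>
> **Input:** dataset $S$, step size $\eta$, number of steps $T$.
>
> 1. Draw $\theta_0$ uniformly from $\mathbb T^K$.
> 2. For $t=0,\dots,T-1$:
>    - Independently for each $k$, draw a uniform record of $S$ and a uniform sign $\varsigma$. Take one shot on that record at $\theta_t+\varsigma\frac\pi6e_k$. Let $\xi_{t,k}$ be $\varsigma$ times the outcome.
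>    - Set $\theta_{t+1}=\theta_t-\eta\,\xi_t$.
> 3. Return $\hat\theta=\theta_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

By (1), given the past, the bits $\xi_{t,k}$ are independent with means $\frac12\partial_kL_S(\theta_t)$. We analyze this exact distribution.

**Theorem 1 (Privacy).** *Let $0<\delta\le1/e$. The entire trajectory of Algorithm 1 is $(\varepsilon,\delta)$-DP whenever*
$$n\ge\frac4\varepsilon\sqrt{\frac{T\ln(1/\delta)}p}.$$

Utility is more delicate. Each step has length $\eta\sqrt K$, and its random part changes the cost by about $\frac12\eta^2\Delta L_S$. Even at fixed $p$, this Laplacian can have order $\sqrt K$, as for a threshold of $K$ independent readouts. The next lemma shows that such points contribute little near a random initialization, however the displacement is chosen.

**Lemma 2 (Flatness near a Random Initialization).** *If $H(P_{p/4}\mu)\le2R^2/p$, then for every $S$ and $s\ge0$,*
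$$|\mathbb E_\mu\Delta L_S|\le\frac{6R}{p^{3/2}},\qquad|\mathbb E_\mu(P_sL_S-L_S)|\le\frac{3sR}{p^{3/2}}.$$
*The hypothesis holds for the law of $U+v$ whenever $U$ is uniform and $\mathbb E\|v\|^2\le R^2$. The vector $v$ may depend arbitrarily on $U$ and $S$.*

In ShotDP, unbiased steps would preserve the uniform law. Only their bias contributes to $R$, and that bias is controlled by the gradient norm itself.

**Theorem 2 (Utility).** *For $0<\eta\le p/4$, Algorithm 1 satisfies*
$$\big(\mathbb E\|\nabla L_S(\hat\theta)\|^2\big)^{1/2}\le\sqrt{\frac8{\eta T}}+\frac{24\eta^2T}{p^{3/2}}.$$
*With $\eta=\alpha^3p^{3/2}/1600$ and $T=\lceil32/(\eta\alpha^2)\rceil$, it is $\alpha$-stationary and uses $O(K\alpha^{-5}p^{-3/2})$ shots. For $0<\delta\le 1/e$, it is also $(\varepsilon,\delta)$-DP once*
$$n\ge C\kappa^{5/4}\sqrt{\ln(1/\delta)}/\varepsilon .$$

### 3.2 Pure Privacy and Excess Cost

For pure privacy, we center a regularized exponential mechanism (McSherry and Talwar, 2007; Gopi et al., 2022) at a random point. We make no efficiency claim for this mechanism.

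> **Algorithm 2: Randomly Centered Exponential Mechanism**
>
> **Input:** dataset $S$, width $s>0$.
>
> 1. Set $\beta=n\varepsilon/4$ and draw $\theta_0$ uniformly from $\mathbb T^K$.
> 2. Draw $v\in\mathbb R^K$ with density proportional to $\exp\big(-\beta L_S(\theta_0+v)-\|v\|^2/(2s)\big)$.
> 3. Return $\hat\theta=\theta_0+v$.

**Theorem 3.** *Algorithm 2 is $\varepsilon$-DP. Each of the following holds for a suitable data-independent $s$.*

*(a) If $n\ge384\,\kappa^{3/2}/\varepsilon$, it is $\alpha$-stationary.*

*(b) If $R,\gamma>0$ and $n\ge24(R^2/p)^{3/2}/(\gamma^2\varepsilon)$, then $\mathbb EL_S(\hat\theta)\le\mathrm{OPT}_R(S)+\gamma$.*

Part (b) concerns the cost itself. With a number of records independent of $K$, a private learner matches every non-private method that stays within distance $R$ of a random start.

**Remark 1.** Theorem 3 also covers losses $\psi_z(\ell_z)$ with $|\psi_z|,|\psi_z'|,|\psi_z''|\le1$, such as rescaled squared and logistic losses. It then needs twice as many records, and $R\ge\sqrt p$ in part (b).

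## 4 Lower Bounds

**Necessity of Gate Noise.** The next theorem allows $p=0$, with $1/0=\infty$.

**Theorem 4.** *Let $K\ge1$, $0\le p\le1/2$ and $\delta\le\varepsilon/10$. There is a $K$-parameter circuit on which every $(\varepsilon,\delta)$-DP mechanism obeys the following.*

*(a) If it is $\alpha$-stationary with $\alpha\le1/32$, then $n\ge c\min\{K,\kappa\}/\varepsilon$.*

*(b) If $R\ge\pi$ and $\mathbb EL_S(\hat\theta)<\mathrm{OPT}_R(S)+1/128$ for every $S$, then $n\ge c\min\{K,R^2/p\}/\varepsilon$.*

*For $p=0$, both bounds survive a global depolarizing channel of strength at most $3/4$ before measurement.*

Thus no mechanism is dimension-free in the noise model of Ngo et al. (2026). For $p=0$ and fixed $\alpha$, part (a) is tight. Indeed, under the $\varepsilon$-DP density proportional to $e^{-\beta L_S}$, integration by parts and (1) give $\beta\,\mathbb E\|\nabla L_S\|^2=\mathbb E\Delta L_S\le K$.

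**Optimality under Pure Privacy.** Theorem 4 suggests that $\kappa$ acts as an effective number of parameters. The exact cost of pure privacy is nevertheless larger than $\kappa/\varepsilon$.

**Theorem 5.** *Let $\alpha\le1/32$. For every $K\ge K_0(p,\alpha)$, there is a $K$-parameter circuit on which every $\alpha$-stationary $\varepsilon$-DP mechanism needs $n\ge c\kappa^{3/2}/\varepsilon$.*

Together with Theorem 3, this determines the minimax number of records for large noisy circuits up to a universal constant:
$$n=\Theta\!\left(\frac1{\varepsilon\,p^{3/2}\alpha^3}\right).$$

**Optimality of Shot Noise.** When the noise strength varies between shots, ShotDP itself is nearly optimal.

**Corollary 1.** *Replace depolarizing noise by independent $\mathcal N(0,\tau)$ errors in the angles, with $\tau$ drawn uniformly from $[p,2p]$ for each shot. For $0<\delta\le1/e$ and suitable $\eta,T$, Algorithm 1 is $\alpha$-stationary and $(\varepsilon,\delta)$-DP once $n\ge C\kappa\sqrt{\ln(1/\delta)}/\varepsilon$. Theorem 4 also holds in this model.*

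## 5 Conclusion

Local gate noise makes the amount of data needed for private quantum training independent of the model size. We determined the optimal amount for stationarity under pure privacy, and showed that single-shot training is dimension-free without additive noise.

Two gaps remain. At a fixed noise rate, the optimal exponent of $\kappa$ under approximate privacy lies between $1$ and $5/4$. For excess cost, the exponent of $R^2/p$ lies between $1$ and $3/2$. The results concern empirical cost, and they do not assert that a noisy model is as accurate as a noiseless one. The privacy of ShotDP also requires the stated gate noise to be present.

# Supplementary Materials

## A Additional Backgrounds

**Concentrated Privacy** (Bun and Steinke, 2016). Let $D_a$ be the Rényi divergence of order $a>1$. If $|\ln(dP/dQ)|\le\epsilon$, then $D_a(P\|Q)\le a\epsilon^2/2$. Uniform bounds on $D_a$ add under adaptive composition. If $D_a\le\rho a$ for all $a>1$ and all neighboring datasets, the mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

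**Group Privacy.** On datasets differing in $m$ records, an $(\varepsilon,\delta)$-DP mechanism satisfies the DP inequality with parameters $(m\varepsilon,\,me^{m\varepsilon}\delta)$.

**Transport Inequality** (Talagrand, 1996). Every law $\nu$ on $\mathbb R^K$ has a coupling $v\sim\nu$, $v'\sim\mathcal N(0,sI)$ with
$$\mathbb E\|v-v'\|^2\le2s\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,sI)\big).$$
In particular, the right side bounds $\|\mathbb Ev\|^2$.

## B Proofs

We write $L=L_S$ when the dataset is fixed.

### Proof of Lemma 1

Define $\mathcal Z_\lambda(\rho)=\frac{1+\lambda}2\rho+\frac{1-\lambda}2\sigma_k\rho\sigma_k$. Averaging gate $k$ over an $\mathcal N(0,p)$ angle error amounts to following it by $\mathcal Z_\lambda$ with $\lambda=e^{-p/2}$. Consider the trace-preserving map
$$\mathcal E(\rho)=\mathcal D_p\mathcal Z_{1/\lambda}(\rho)=(1-p)\mathcal Z_{1/\lambda}(\rho)+\frac p4\sum_\sigma\sigma\rho\sigma .$$
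Its only possibly negative Pauli coefficient is $\frac p4-\frac{1-p}2(e^{p/2}-1)$. This is nonnegative because $e^{p/2}-1\le\frac{p/2}{1-p/2}$. Hence $\mathcal E$ is a channel, and $\mathcal D_p=\mathcal E\mathcal Z_\lambda$.

Let $f_z$ be the cost of the circuit with each $\mathcal D_p$ replaced by the corresponding $\mathcal E$. Then $|f_z|\le1$ and $\ell_z=P_pf_z$.

For a unit vector $u$ and any $|f|\le1$, differentiating the Gaussian density gives
$$|\partial_uP_sf|\le\frac{\mathbb E|Z_1|}{\sqrt s}\le\frac1{\sqrt s},\qquad|\partial_u^2P_sf|\le\frac{\mathbb E|Z_1^2-1|}s\le\frac1s .\tag{2}$$
The last step uses $\mathbb E|Z_1^2-1|=4/\sqrt{2\pi e}<1$. ∎

### Proof of Theorem 1

Fix $\theta_t$, and let the neighboring datasets differ in records $z,z'$. Bit $k$ has probabilities $(1\pm m_k)/2$, where $m_k=\frac12\partial_kL_S(\theta_t)\in[-\frac12,\frac12]$. Its absolute log-likelihood ratio is therefore at most
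$$\epsilon_k=2|m_k-m_k'|=|\partial_k\ell_z-\partial_k\ell_{z'}|/n .$$
Lemma 1 gives $\sum_k\epsilon_k^2\le4/(pn^2)$. By independence and composition, the trajectory satisfies $D_a\le\rho a$ with $\rho=2T/(pn^2)$.

The hypothesis gives $\rho\le\varepsilon^2/(8\ln(1/\delta))$. Hence $\rho+2\sqrt{\rho\ln(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$. ∎

### Proof of Lemma 2

Let $\rho_s$ be the density of $P_s\mu$ with respect to the uniform measure, and let $I(s)=\int\|\nabla\rho_s\|^2/\rho_s$. Integration by parts gives $\frac d{ds}H(P_s\mu)=-I(s)/2$. Fisher information is convex and translation invariant, so $I$ is nonincreasing. Integrating over $[p/4,p/2]$ yields
$$I(p/2)\le\frac8pH(P_{p/4}\mu).$$

Write $L=P_pf$ with $|f|\le1$. For $u\ge0$, put $g=P_{u+p/2}f$. By (2), $\|\nabla g\|\le\sqrt{2/p}$. Cauchy–Schwarz now gives
$$|\mathbb E_\mu\Delta P_uL|=\Big|\int\rho_{p/2}\,\Delta g\Big|=\Big|\int\nabla\rho_{p/2}\cdot\nabla g\Big|\le\frac4p\sqrt{H(P_{p/4}\mu)} .\tag{3}$$
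Under the hypothesis, this is at most $6R/p^{3/2}$. Taking $u=0$ proves the first bound. The identity $P_sL-L=\frac12\int_0^s\Delta P_uL\,du$ proves the second.

Finally, let $\mu$ be the law of $U+v$. The Gaussians with covariance $\frac p4I$ centered at $U+v$ and at $U$ have relative entropy $2\|v\|^2/p$. Project them to the torus and average over $(U,v)$. The first average is $P_{p/4}\mu$ and the second is uniform. Joint convexity gives $H(P_{p/4}\mu)\le2R^2/p$. ∎

### Proof of Theorem 2

Put $g_t=\nabla L(\theta_t)$ and $G^2=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2=\mathbb E\|\nabla L(\hat\theta)\|^2$.

**One Step.** Condition on $\theta_t=\theta$ and write $g=g_t$. Then
$$\mathbb Ee^{i\theta_{t+1,k}}=e^{i\theta_k}\Big(\cos\eta-\frac{ig_k}2\sin\eta\Big)=e^{-s_k/2}e^{i(\theta_k-w_k)},$$
where
$$w_k=\arctan\Big(\frac{g_k}2\tan\eta\Big),\qquad s_k=s-\ln\Big(1+\frac{g_k^2}4\tan^2\eta\Big),\qquad s=\ln(1+\tan^2\eta).$$
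Since $|g_k|\le1$ and $\eta\le1/8$,
$$0\le s_k\le s\le2\eta^2,\qquad s-s_k\le\eta^2g_k^2,\qquad|w_k|\le\eta|g_k|,\qquad w_kg_k\ge\tfrac12\eta g_k^2 .$$
The last inequality follows from concavity of $\arctan$ on $[0,\infty)$.

The function $L$ is a linear combination of the exponentials $e^{i\langle m,\theta\rangle}$ with $m\in\{-1,0,1\}^K$. By independence of the coordinates, $\mathbb EL(\theta_{t+1})$ therefore equals the Gaussian average of $L$ around $\theta-w$ with variances $s_k$.

By (1), raising every variance to $s$ changes this average by at most $\frac12\eta^2\|g\|^2$. By Lemma 1,
$$L(\theta-w)\le L(\theta)-\frac\eta2\|g\|^2+\frac{\eta^2}{2p}\|g\|^2 .$$
Write $w_t$ for the vector $w$ at step $t$. Using $\eta\le p/4$ and removing the conditioning, we obtain
$$\mathbb EL(\theta_{t+1})\le\mathbb EL(\theta_t)-\frac\eta4\mathbb E\|g_t\|^2+\mathbb E(P_sL-L)(\theta_t-w_t).\tag{4}$$

**Entropy of the Iterates.** Fix $t<T$, let $\mu_t$ be the law of $\theta_t-w_t$, and put $\tau=p/(4(t+1))$. For the analysis only, introduce independent standard Gaussian vectors $Z_j$ and set
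$$Y_j=\eta\xi_j+\sqrt\tau Z_j\quad(j<t),\qquad Y_t=w_t+\sqrt\tau Z_t .$$
Then $\theta_0-\sum_{j\le t}Y_j$ has law $P_{p/4}\mu_t$. Compare with a reference process whose bits are independent and unbiased, and in which $w_t=0$. There the same expression is uniform.

Given the full past, coordinate $k$ of $Y_j$, for $j<t$, has likelihood ratio $1+\frac12g_{j,k}\tanh(\eta y/\tau)$ against the reference. With $x=\eta^2/\tau$, its relative entropy is at most its $\chi^2$-divergence, which is
$$\frac{g_{j,k}^2}4\,\mathbb E_{\rm ref}\tanh^2(\eta Y_{j,k}/\tau)\le\frac{g_{j,k}^2}4\min\{1,x+x^2\}\le\frac{\eta^2g_{j,k}^2}{2\tau}.$$
The last increment contributes $\|w_t\|^2/(2\tau)\le\eta^2\|g_t\|^2/(2\tau)$.

The reference increments are independent. By convexity, the same bounds hold in expectation when we condition only on $(\theta_0,Y_0,\dots,Y_{j-1})$. The chain rule and data processing give
$$H(P_{p/4}\mu_t)\le\frac{\eta^2}{2\tau}\sum_{j\le t}\mathbb E\|g_j\|^2\le\frac{2(\eta TG)^2}p .$$

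**Combining the Bounds.** Lemma 2 with $R=\eta TG$ bounds the last term of (4) by $6\eta^3TG/p^{3/2}$. Sum over $t$ and use $|L|\le1$:
$$G^2\le\frac8{\eta T}+\frac{24\eta^2T}{p^{3/2}}\,G .$$
Solving this quadratic inequality proves the first claim.

The stated parameters satisfy $32\le\eta T\alpha^2\le33$, so each term in the claimed bound is at most $\alpha/2$. The algorithm uses $KT$ shots, and $\sqrt{T/p}=O(\kappa^{5/4})$. Theorem 1 completes the proof. ∎

### Proof of Theorem 3

For neighboring datasets, $|L_S-L_{S'}|\le2/n$. The conditional densities of $v$ thus differ by a factor of at most $e^{4\beta/n}=e^\varepsilon$. This proves privacy.

**(a)** Put $t=s\beta$ and $G^2=\mathbb E\|\nabla L(\hat\theta)\|^2$. Given $\theta_0$, the density of $v$ with respect to $\mathcal N(0,sI)$ is at most $e^{2\beta}$. We use this fact twice.

First, the transport inequality couples $v$, given $\theta_0$, to $v'\sim\mathcal N(0,sI)$ with $\mathbb E\|v-v'\|^2\le4t$. The point $\theta_0+v'$ is uniform. Lemma 2 gives
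$$\mathbb E\Delta L(\hat\theta)\le12\sqrt t/p^{3/2}.$$

Second, the map $(\theta_0,v)\mapsto(\hat\theta,v)$ preserves the product of the uniform and Gaussian measures. The law of $(\hat\theta,v)$ therefore has relative entropy at most $2\beta$ with respect to that product. The chain rule and the transport inequality give
$$\mathbb E\big\|\mathbb E[v\mid\hat\theta]\big\|^2\le4t .$$

Integration by parts in $v$ yields $\mathbb E\Delta L(\hat\theta)=\beta G^2+s^{-1}\mathbb E\langle\nabla L(\hat\theta),v\rangle$. Hence
$$G^2\le\frac{12\sqrt t}{\beta p^{3/2}}+\frac{2G}{\sqrt t}.$$
Choose $s$ so that $t=16/\alpha^2$. Since $\beta\ge96\kappa^{3/2}$, we get $G^2\le\alpha^2/2+\alpha G/2$, and so $G\le\alpha$.

**(b)** Choose a measurable minimizer $v^*(\theta_0)$ in the definition of $\mathrm{OPT}_R$. The conditional law of $v$ minimizes $\mathbb E_\nu L(\theta_0+\cdot)+\beta^{-1}\mathrm{KL}(\nu\|\mathcal N(0,sI))$ over all laws $\nu$. Compare it with $\mathcal N(v^*,sI)$ and apply Lemma 2:
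$$\mathbb EL(\hat\theta)\le\mathbb EP_sL(\theta_0+v^*)+\frac{R^2}{2s\beta}\le\mathrm{OPT}_R+\frac{3sR}{p^{3/2}}+\frac{R^2}{2s\beta}.$$
For $s=\gamma p^{3/2}/(6R)$, each error term is at most $\gamma/2$. ∎

### Proof of Remark 1

Fix $z$ and split $\mu=a\mu_++(1-a)\mu_-$ according to the sign of $\Delta\ell_z$. A binary label carries at most $\ln2$ nats of information, so
$$aH(P_{p/4}\mu_+)+(1-a)H(P_{p/4}\mu_-)\le H(P_{p/4}\mu)+\ln2 .$$
Applying (3) to both parts gives $\mathbb E_\mu|\Delta\ell_z|\le\frac4p\sqrt{H(P_{p/4}\mu)+\ln2}$.

Moreover, $|\Delta\psi_z(\ell_z)|\le|\Delta\ell_z|+\|\nabla\ell_z\|^2$. Under the hypothesis of Lemma 2, the new cost thus has expected absolute Laplacian at most $6R/p^{3/2}+5/p$. The same holds under each $P_u\mu$, since convolution decreases $H$.

For $R\ge\sqrt p$, Lemma 2 therefore holds with doubled constants. Part (a) applies it with $R=8/\alpha\ge\sqrt p$. The proof of Theorem 3 goes through with $\beta$ doubled, and with $s$ halved in part (b). ∎

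### Proof of Theorem 4

**The Circuit.** Use $K$ qubits, each with one Pauli-$Z$ rotation. Let $b$ be the largest power of two not exceeding $\min\{K,1/p\}$. Place $b\times b$ Hadamard matrices on disjoint blocks of coordinates. Their rows give $K'\ge K/2$ orthogonal vectors $a_j\in\{0,\pm1\}^K$ with $\|a_j\|^2=b$.

Record $(j,\varphi)$ prepares $(|x\rangle+e^{-i\varphi}|\bar x\rangle)/\sqrt2$ on the support of $a_j$. Here $(-1)^{x_k}=a_{j,k}$, and $\bar x$ is the complementary string. It measures $X^{\otimes b}$ on those qubits. Its cost is
$$r\cos(\langle a_j,\theta\rangle-\varphi),\qquad r=(1-p)^b\ge1/4 .$$
The rest of the proof uses only $r\ge1/4$, so it also covers the global channel in the statement. We include a null record with observable $0$.

**The Datasets.** Fix an integer $1\le k_*\le K'$ and suppose $n\le k_*/\varepsilon$. Put $k=\min\{n,k_*\}$ and $m=\lfloor n/k\rfloor$. Then $km\ge n/2$, $m\varepsilon\le1$ and $m\delta\le1/10$.

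Draw $\varphi_1,\dots,\varphi_k$ independently and uniformly from $\{0,\pi/2\}$. Let $S$ contain $m$ copies of each $(j,\varphi_j)$, padded with null records. Define $y_j=\langle a_j,\hat\theta\rangle-\varphi_j$.

Fix all phases except $\varphi_j$. Let $e_0$ and $e_1$ be the values of $\mathbb E\sin^2y_j$ for $\varphi_j=0$ and $\varphi_j=\pi/2$. Group privacy, applied to the $[0,1]$-valued statistic $\sin^2\langle a_j,\hat\theta\rangle$, gives $1-e_1\le e\,(e_0+1/10)$. It follows that $(e_0+e_1)/2\ge1/8$. Thus $\mathbb E\sin^2y_j\ge1/8$ for every $j$.

**(a)** By orthogonality,
$$\mathbb E\|\nabla L_S(\hat\theta)\|^2=\Big(\frac{rm}n\Big)^2b\sum_{j\le k}\mathbb E\sin^2y_j\ge\frac b{512k_*}.$$
Take $k_*=\min\{K',\lfloor b/(1024\alpha^2)\rfloor\}$. The right side exceeds $\alpha^2$, and $k_*\ge c\min\{K,\kappa\}$.

**(b)** Take $k_*=\min\{K',\lfloor bR^2/\pi^2\rfloor\}\ge c\min\{K,R^2/p\}$. From any starting point, a displacement $\sum_jc_ja_j/b$ with $|c_j|\le\pi$ makes every cosine equal to $-1$. Its norm is at most $R$. Since $1+\cos y\ge\frac12\sin^2y$,
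$$\mathbb E\big[L_S(\hat\theta)-\mathrm{OPT}_R(S)\big]=\frac{rm}n\sum_{j\le k}\mathbb E(1+\cos y_j)\ge\frac1{128}.$$
In both cases, some dataset violates the required guarantee. ∎

### Proof of Theorem 5

We need two supporting lemmas. Let $d\ge3$, let $\mathbb S$ be the unit sphere in $\mathbb R^d$, and put $Q=e^{\Delta_{\mathbb S}/d}$. The first lemma shows that noisy circuits can emulate smoothed landscapes on $\mathbb S$.

**Lemma 3 (Emulating a Sphere).** *Fix $d$, $p$ and $\zeta>0$. Let $\mathcal H$ be the convex hull of finitely many polynomials bounded by $1$ on $\mathbb S$. For all large $K$, there are a circuit, a finite set $\Omega$, records $(\omega,h)\in\Omega\times\mathcal H$, and continuous maps $x_\omega:\mathbb T^K\to\mathbb S$ with the following properties. The cost $\ell_{\omega,h}$ is linear in $h$. For each $\theta$, all but a fraction $\zeta$ of the $\omega$ satisfy*
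$$\|\nabla\ell_{\omega,h}(\theta)\|^2\ge\frac{\|\nabla_{\mathbb S}Qh(x_\omega(\theta))\|^2}{32pd}-\zeta\qquad\text{for every }h\in\mathcal H.\tag{5}$$

*Proof.* We work in the finite-dimensional subspace of $L^2(\mathbb S)$ consisting of polynomials up to the largest degree in $\mathcal H$. For each coordinate plane, let $A=x_i\partial_j-x_j\partial_i$ be its rotation generator. Summing over the planes,
$$\sum_AA^2=\Delta_{\mathbb S},\qquad\sum_A(Ah)^2=\|\nabla_{\mathbb S}h\|^2 .\tag{6}$$
Each $e^{tA}$ is composition with a rotation. It is an isometry and commutes with $Q$. Below, $B$ is a large integer, and implied constants depend only on $d,p,\mathcal H$.

**The Circuit.** Take $N=B^3\binom d2$ qubits, arranged in $J=B^2$ consecutive *sweeps*. Each sweep has one *group* of $B$ qubits for each plane. Let $A_j$ be the generator assigned to qubit $j$.

Set $\Omega=\{0,\pi/2\}^N$, $b=\lfloor1/p\rfloor$ and $r=(1-p)^b\ge1/4$. Qubit $j$ starts in $e^{-i\omega_jY/2}|0\rangle$, undergoes $b$ noisy trainable Pauli-$Y$ rotations, and is measured in the computational basis. Surplus parameters act on an unmeasured qubit. The outcomes $o_j=\pm1$ are independent with means $r\cos\phi_j$, where $\phi_j$ is $\omega_j$ plus the $b$ angles on qubit $j$.

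Define $\tau>0$ by $\frac12\tau^2BJ(1-r^2/2)=1/d$, so that $\tau=\Theta(B^{-3/2})$. The observable for $h$ is diagonal, with value
$$\big[e^{\tau o_1A_1}\cdots e^{\tau o_NA_N}h\big](e_1).$$
This is a value of $h$, so it lies in $[-1,1]$. By independence,
$$\ell_{\omega,h}=[M_1\cdots M_Nh](e_1),\qquad M_j=\cosh(\tau A_j)+r\cos\phi_j\,\sinh(\tau A_j).$$
Each $M_j$ is an average of isometries and hence a contraction. Put $U_j=e^{\tau r\cos\phi_jA_j}$. Define $x=x_\omega(\theta)$ as the image of $e_1$ under the composed rotations, so that $[U_1\cdots U_Nh](e_1)=h(x)$.

**Good Shifts.** Fix $\theta$ and draw $\omega$ uniformly. The variables $\cos^2\phi_j$ are independent with mean $1/2$. By Hoeffding's inequality, all group averages are within $B^{-1/4}$ of $1/2$, except with probability at most $d^2B^2e^{-2\sqrt B}$. Assume this event from now on.

**One Sweep.** Taylor expansion gives
$$M_j=U_j(I+E_j),\qquad E_j=\tfrac12\tau^2(1-r^2\cos^2\phi_j)A_j^2+O(\tau^3).$$
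A sweep has $O(B)$ factors, and $E_j=O(B^{-3})$. Any partial product of the $U_j$ or of the $M_j$ within a sweep is $I+O(B^{-1/2})$. Moving all the $U_j$ to the left therefore causes a total error of $O(B^{-5/2})$.

By (6) and the group averages, the $E_j$ in a sweep sum to $\Delta_{\mathbb S}/(dJ)+O(B^{-9/4})$. Products of two or more $E_j$ contribute $O(B^{-4})$. Writing $V_w$ for the product of the $U_j$ in sweep $w$, we obtain
$$\prod_{j\in w}M_j=V_wQ^{1/J}+O(B^{-9/4}).$$
Both $\prod_{j\in w}M_j$ and $V_wQ^{1/J}$ are contractions. Over at most $J$ sweeps, the errors thus add up to $O(B^{-1/4})$.

**The Gradient.** We have $\partial_{\phi_j}M_j=-r\sin\phi_j\,(\tau A_j+O(\tau^3))$. For $j$ in sweep $w$, apply the preceding estimates to the factors on either side of $M_j$:
$$\partial_{\phi_j}\ell_{\omega,h}=-r\tau\sin\phi_j\Big(\big[V_1\cdots V_{w-1}\,A_j\,V_w\cdots V_J\,Qh\big](e_1)+O(B^{-1/4})\Big).$$
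The term in square brackets depends only on $w$ and the plane of $j$. By (6) and rotation invariance, its squares sum over the planes to $\|\nabla_{\mathbb S}Qh(x)\|^2$.

In each group, $\sum\sin^2\phi_j=B/2+O(B^{3/4})$. Each $\phi_j$ contains $b$ trainable angles. Therefore
$$\|\nabla\ell_{\omega,h}(\theta)\|^2=\frac{br^2}{d(1-r^2/2)}\|\nabla_{\mathbb S}Qh(x)\|^2+O(B^{-1/4}).$$
Since $br^2\ge1/(32p)$, a large enough $B$ proves the lemma. ∎

The second lemma constructs a landscape in which a perturbation of weight about $1/\sqrt d$ displaces every near-stationary point. Let
$$\mathcal U=\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1},\qquad q=\frac1{1600\sqrt d},\qquad c_1=10^{-6}.$$

**Lemma 4 (A Sensitive Landscape).** *There are polynomials $h_0$ and $(h_u)_{u\in\mathcal U}$, bounded by $1$ on $\mathbb S$, with the following property. For each $x\in\mathbb S$, all but a fraction $2e^{-(d-1)/8}$ of the $u$ satisfy*
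$$\big\|\nabla_{\mathbb S}Q\big((1-q)h_0+qh_u\big)(x)\big\|\ge c_1.\tag{7}$$

*Proof.* **Functions of One Coordinate.** On functions $\psi(\langle e,x\rangle)$ with $\|e\|=1$, the spherical Laplacian acts as $\mathcal L_d=(1-y^2)\partial_y^2-(d-1)y\,\partial_y$. Thus $Q$ replaces a polynomial $\psi$ by $\Psi=e^{\mathcal L_d/d}\psi$.

Differentiation gives $\partial_y\mathcal L_d=(\mathcal L_{d+2}-(d-1))\partial_y$. Hence
$$\Psi'(y)=e^{-(d-1)/d}\,\mathbb E\psi'(Y_{1/d}),$$
where $Y_t$ is the diffusion with generator $\mathcal L_{d+2}$ started at $y$. It is one coordinate of a spherical Brownian motion in $\mathbb R^{d+2}$.

The mean of $Y_{1/d}$ is $\lambda y$, with $\lambda=e^{-(d+1)/d}$. The variance $V(t)$ of $Y_t$ satisfies $V'=2\mathbb E(1-Y_t^2)-2(d+1)V$, so $V\le1/d$. If $\psi'\ge0$ on $[-1,1]$, Chebyshev's inequality and $3/(4e)>1/4$ give
$$\frac14\min_{\substack{z\in[-1,1]\\|z-\lambda y|\le2/\sqrt d}}\psi'(z)\;\le\;\Psi'(y)\;\le\;\max_{[-1,1]}\psi'.\tag{8}$$

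**The Polynomials.** Define
$$w_1(z)=(|z|+d^{-1/2})^{-1/2},\qquad w_2(z)=\frac{\sqrt d}{1+dz^2},\qquad W(z)=\sum_\pm(w_1+w_2)(z\pm\lambda).$$
Then $\int_{-1}^1W\le2(4\sqrt2+\pi)<18$. By the Weierstrass theorem, there are polynomials $\psi_0,\psi_1$ vanishing at $0$ such that, on $[-1,1]$,
$$W/20\le\psi_0'\le W/18,\qquad w_2/4\le\psi_1'\le w_2/2 .$$
Both are bounded by $1$ there. Set $h_0(x)=\psi_0(x_1)$ and $h_u(x)=\psi_1(\langle u,x\rangle)$. Fix $x$ and put $\varrho=\sqrt{1-x_1^2}$.

**Away from the Poles.** Suppose $\varrho\ge d^{-1/2}$. Since $W$ is even, we may assume $x_1\ge0$. Every $z$ in the window of (8) at $y=x_1$ satisfies $|z-\lambda|\le\varrho^2+2/\sqrt d$.

If $\varrho^2\ge d^{-1/2}$, then $w_1(z-\lambda)\ge1/(2\varrho)$. Otherwise $w_2(z-\lambda)\ge\sqrt d/10\ge1/(10\varrho)$. In both cases,
$$\|\nabla_{\mathbb S}Qh_0(x)\|=\varrho\,\Psi_0'(x_1)\ge1/800 .$$
Also, (8) gives $\|\nabla_{\mathbb S}Qh_u\|\le\sqrt d/2$. For every $u$, the left side of (7) is therefore at least $1/1600-1/3200>c_1$.

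**Near the Poles.** Suppose $\varrho<d^{-1/2}$. Then $|\langle u,x\rangle|\le d^{-1/2}$, and (8) gives $\Psi_1'(\langle u,x\rangle)\ge\sqrt d/160$.

Choose a unit vector $e'\perp e_1$ with $x\in\operatorname{span}(e_1,e')$. This plane contains $\nabla_{\mathbb S}Qh_0(x)$, while
$$\nabla_{\mathbb S}Qh_u(x)=\Psi_1'(\langle u,x\rangle)\,\big(u-\langle u,x\rangle x\big).$$
Projecting onto the orthogonal complement of the plane bounds the left side of (7) below by
$$\frac{q\sqrt d}{160}\sqrt{1-\langle u,e'\rangle^2}.$$
This exceeds $c_1$ when $|\langle u,e'\rangle|\le1/2$. By Hoeffding's inequality, that condition fails for at most a fraction $2e^{-(d-1)/8}$ of the $u$. ∎

**Completing the Proof of Theorem 5.** Put $d=\lfloor c_1^2\kappa/128\rfloor$. If $d<100$, then $\kappa$ is bounded by a constant, and Theorem 4 gives the result. Otherwise, apply Lemma 3 to the polynomials of Lemma 4, with
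$$\zeta=\min\big\{\alpha^2,\tfrac14e^{-50d^{3/2}}\big\}.$$
The required size of $K$ depends only on $p$ and $\alpha$.

Suppose $n\le50d^{3/2}/\varepsilon$. Put $m=\lceil qn\rceil$, so that $m\varepsilon\le d/32+1$. Let $S_{\omega,u}$ consist of $n-m$ copies of $(\omega,h_0)$ and $m$ copies of
$$\Big(\omega,\ \big(1-\tfrac{qn}m\big)h_0+\tfrac{qn}mh_u\Big).$$
By linearity, its cost is $\ell_{\omega,(1-q)h_0+qh_u}$. Draw $\omega$ and $u$ independently and uniformly, and run any $\varepsilon$-DP mechanism on $S_{\omega,u}$.

First compare $S_{\omega,u}$ with one fixed dataset. The output on that dataset is independent of $\omega$. By group privacy, (5) fails at $\hat\theta$ with probability at most $e^{n\varepsilon}\zeta\le1/4$.

Next compare $S_{\omega,u}$ with $n$ copies of $(\omega,h_0)$. These datasets differ in at most $m$ records. Given $\omega$, the output on the latter is independent of $u$. Hence (7) fails at $x_\omega(\hat\theta)$ with probability at most $2e^{m\varepsilon-(d-1)/8}\le1/4$.

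With probability at least $1/2$, both inequalities hold, and then
$$\|\nabla L_{S_{\omega,u}}(\hat\theta)\|^2\ge\frac{c_1^2}{32pd}-\zeta\ge3\alpha^2 .$$
On some dataset, the expected squared gradient norm therefore exceeds $\alpha^2$. An $\alpha$-stationary mechanism thus needs $n>50d^{3/2}/\varepsilon\ge c\kappa^{3/2}/\varepsilon$. ∎

### Proof of Corollary 1

Let $f_z$ be the noiseless cost. Then
$$\ell_z=\frac1p\int_p^{2p}P_\tau f_z\,d\tau=P_p\Big(\frac1p\int_0^pP_uf_z\,du\Big).$$
The conclusions of Lemma 1, Theorem 1 and (4) therefore remain valid. In addition, $\Delta\ell_z=\frac2p(P_{2p}f_z-P_pf_z)$, so $|\Delta L|\le4/p$ everywhere.

The last term of (4) is now at most $4\eta^2/p$. Summing gives $G^2\le8/(\eta T)+16\eta/p$. Take $\eta=p\alpha^2/32$ and $T=\lceil16/(\eta\alpha^2)\rceil$. Then $G\le\alpha$ and $\sqrt{T/p}=O(\kappa)$, so Theorem 1 gives the upper bound.

In the proof of Theorem 4, the attenuation becomes $r=\mathbb Ee^{-b\tau/2}\ge1/e>1/4$. That proof is otherwise unchanged. ∎

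## C Related Works

### C.1 Differential Privacy in Classical Machine Learning

For smooth nonconvex empirical losses, Arora et al. (2023) obtain gradient norm $\tilde O((\sqrt K/n\varepsilon)^{2/3})$. Lowy et al. (2024) obtain $\tilde O(K^{2/3}/n\varepsilon)$ when a near-minimizer lies in a known bounded set. Both bounds still depend on $K$ after the constants of Lemma 1 are substituted.

Dimension-free guarantees are known for generalized linear models (Song et al., 2021). Dimension dependence can also be removed, or made logarithmic, under uniform bounds on the trace or effective rank of the Hessian (Ma et al., 2022; Zhang et al., 2024). Corollary 1 uses this trace argument. At a fixed noise rate no dimension-free uniform trace bound holds, and Lemma 2 takes its place.

Several ingredients are standard. Estimate (2) is familiar from randomized smoothing (Salman et al., 2019). The heat-flow estimates for entropy and Fisher information belong to the theory of transport inequalities (Bobkov et al., 2001). Sampling a fresh record per query appears in Fish et al. (2020), and encoding private values in Bernoulli biases appears in Chen et al. (2022). The last step of Theorem 5 is a packing argument in the style of Hardt and Talwar (2010).

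### C.2 Differential Privacy in Quantum Setting

Zhou and Ying (2017), Du et al. (2021) and Hirche et al. (2023) study the privacy that noisy channels give to their input states. Ngo et al. (2026) and Sedrakyan et al. (2026) study record-level privacy of training and are the closest earlier works. The idea of combining bounded parameter-shift gradients, shot noise and depolarizing noise is due to Ngo et al. Their privacy analysis assumes Gaussian estimators, and our proofs do not rely on it.

Single-shot gradient descent is studied by Sweke et al. (2020). Fontana et al. (2023) show that gate noise damps high Fourier modes, and Bagaev et al. (2025) identify rotation-aligned Pauli noise with heat flow on the cost. Representing a noisy gate as a classical mixture is also how Demkowicz-Dobrzański et al. (2012) rule out Heisenberg scaling in noisy metrology. Lemma 1 applies these ideas. To our knowledge, the dimension-free private training guarantees and the matching pure-privacy lower bound are new.
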